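# Three Can Overrule Four: A Stein Phenomenon for Arbitrarily Miscalibrated Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shah showed that ratings with arbitrary monotone miscalibrations can strictly and uniformly outperform the rankings they induce. Their estimators consult the ratings only to choose between answers that the rankings support equally. We ask whether such ratings can justify *overruling* the rankings. We consider an odd number of noisy reviewers who rate the same two items, so that the rankings always have a strict winner, given by majority vote. With one, three or five reviewers, majority vote is admissible under every noise distribution with a positive density. With seven or more, it can be strictly and uniformly dominated, and this happens under Gaussian noise. More generally, we determine the critical number of reviewers exactly for every such noise distribution. Under Gaussian noise, we also construct an estimator that beats majority vote under every miscalibration and, when the reviewers share one unknown scale, asymptotically matches an oracle that sees the uncorrupted evaluations.

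## 1 Introduction

> *"[O]rdinal measurements avoid calibration issues that are frequently encountered in cardinal measurements"* [SBB+14]

Seven reviewers score the same two papers. Four give a higher score to the first paper, and three give a much higher score to the second. The reviewers are equally competent, but nothing is known about how any of them uses the rating scale. A wide gap may reflect a clear impression, or it may come from a reviewer whose gaps are always wide. The scales may even have been chosen by an adversary who knows the decision rule. Should the program chair ever side with the three?

Wang and Shah [WS18] gave the first reason to think that such scores are useful. Motivated by Stein's phenomenon [Ste56] and related to Cover's guessing game [Cov87], their randomized estimators beat ranking-based estimators under every choice of increasing calibration functions. In all of their results, however, the scores break a tie. In their canonical and A/B testing settings the rankings are empty. In their ranking setting the scores choose between orderings with the same ordinal likelihood.

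Breaking a tie is a forgiving task, because any positive amount of evidence is enough. Overruling a strict ordinal winner requires a definite amount of evidence, and the adversary can make the scores almost uninformative. We therefore ask:

- Can arbitrarily miscalibrated scores uniformly improve a decision on which the rankings are never tied?
- If so, can the same estimator make full use of the scores when the reviewers happen to agree on a scale?

The answer to the first question depends on the number of reviewers, much as Stein's phenomenon depends on the dimension. Two reviewers can never overrule three, whatever the noise distribution. Three can overrule four. A single number computed from the noise distribution and the range of item values gives the exact point of transition. We answer the second question affirmatively for Gaussian noise. In this paired design, the resulting estimator is a "win-win" estimator of the kind asked for in the discussion of [WS18].

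We close with a note on scope. Our reviewers perceive an item with noise and then report that perception on their own scale. The rankings thus follow a standard random utility model and are unaffected by miscalibration. Appendix A of [WS18] instead adds noise of a completely unknown distribution after calibration. Our Appendix A shows that overruling is impossible in that model.

## 2 Preliminaries

Two items have unknown values $x_1\ne x_2$ in a known interval $\mathcal X$, and we write $\Delta=|x_1-x_2|$. There are $m=2k+1$ reviewers, each of whom evaluates both items. Reviewer $j$ perceives item $i$ as $X_{ij}$ and reports the score $y_{ij}$, where
$$X_{ij}=x_i+\epsilon_{ij},\qquad y_{ij}=f_j(X_{ij}).$$
The calibration functions $f_j:\mathbb R\to\mathbb R$ are unknown and strictly increasing, and are otherwise arbitrary. The noise terms are i.i.d. with distribution function $F$. Throughout the main text, $F$ has an everywhere positive density. We write $\Phi$ for the standard Gaussian distribution function.

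An *instance* is a choice of $(x_1,x_2,f_1,\dots,f_m)$. An estimator is a measurable, possibly randomized, map from the scores to $\{1\succ2,\,2\succ1\}$, and we identify these outputs with $+1$ and $-1$. We write $\mathrm{err}(\widehat\pi)$ for its probability of error on a given instance.

**Definition 1.** An estimator *strictly uniformly dominates* another if its error is strictly smaller on every instance [WS18]. An estimator $\widehat\pi$ is *strictly admissible* if any estimator whose error is at most $\mathrm{err}(\widehat\pi)$ on every instance agrees with $\widehat\pi$ almost surely on every instance.

An ordinal estimator sees only the *votes* $s_j=\operatorname{sgn}(y_{1j}-y_{2j})$. Whatever the calibrations, the votes are i.i.d., and each is correct with probability $p=\mathbb E F(\epsilon+\Delta)>1/2$. We write
$$\ell=\ell(\Delta)=\log\frac{p}{1-p},\qquad B=2\sqrt{p(1-p)}=\frac1{\cosh(\ell/2)}.$$

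Our baseline is majority vote, $\widehat\pi_{\rm maj}=\operatorname{sgn}\sum_j s_j$. It is never tied. By the Neyman–Pearson lemma, it minimizes among ordinal estimators the average error over an instance and the instance with $x_1,x_2$ exchanged. An estimator that dominates majority vote therefore dominates every ordinal estimator that treats the two items symmetrically.

## 3 Main results

We state the results here and prove them in Section 4.

### 3.1 Five reviewers versus seven

We begin with a negative result, which covers randomized estimators that know the noise distribution.

**Theorem 1.** *For every $F$ and $\mathcal X$, majority vote is strictly admissible when $m\in\{1,3,5\}$.*

For the positive result, fix any strictly increasing $w:\mathbb R\to[0,1]$ and a weight $\gamma>1$. The estimator $\widetilde\pi_\gamma$ has two steps.

1. Independently for each $j$, mark reviewer $j$ as *emphatic* with probability $|w(y_{1j})-w(y_{2j})|$.
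2. Let $U$ be the sum of the emphatic votes and $V$ the sum of the other votes. Output $\operatorname{sgn}(\gamma U+V)$, or $\operatorname{sgn}U$ if $\gamma U+V=0$.

**Theorem 2.** *Let $F=\Phi$ and $\mathcal X=[0,1]$. For every odd $m\ge7$, the estimator $\widetilde\pi_{4/3}$ strictly uniformly dominates majority vote.*

With seven reviewers, this estimator departs from the majority only when all three dissenters are emphatic and none of the other four is. It works because the adversary controls *how often* a reviewer is emphatic, but has limited control over *how reliable* the reviewer is on those occasions.

#### 3.1.1 Connections to the literature

Step 1 amounts to checking whether a random threshold separates a reviewer's two scores. Random thresholds come from Cover [Cov87], and Wang and Shah [WS18] brought this kind of randomization to miscalibrated ratings. Gnedin [Gne16] studies a two-pile version of Cover's game, in which the numbers help when the piles are equal and do not help when one pile is the ordinal favorite. Theorem 2 shows that ties are not needed in our setting. Later work of Ding et al. [DKWS22] studies calibration under privacy constraints, with known calibration functions.

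Weighting votes by log-odds is optimal when each voter's reliability is known [NP82]. Here the reliabilities of emphatic and other votes are unknown and vary between reviewers. Zhang, Razaviyayn and Tse [ZRT18] prove a minimax property of the sign test for heterogeneous Gaussian pairs. Minimaxity does not decide admissibility, which is our concern.

Majority vote is the best symmetric rule that is invariant under a separate increasing transformation of each reviewer's scale. For translation groups, Lehmann and Stein [LS53] proved admissibility results for best invariant tests in one dimension, and Portnoy and Stein [PS71] exhibited inadmissibility in three or more. Theorems 1 and 2 give a corresponding transition for miscalibration.

### 3.2 An exact criterion for general noise

Let $\lambda=\log\frac{F}{1-F}$ and $L(\Delta,\tau)=\lambda(\tau+\Delta)-\lambda(\tau)$. If $x_1>x_2$, then for every threshold $t$,
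$$\frac{\mathbb P(X_{1j}>t\ge X_{2j})}{\mathbb P(X_{2j}>t\ge X_{1j})}=e^{L(\Delta,\,t-x_1)}.\tag{1}$$
Thus $L$ is the log-odds that a vote is correct, given that the two perceptions lie on opposite sides of a threshold. Define
$$\kappa=\inf_{\Delta,\tau}\frac{L(\Delta,\tau)}{\ell(\Delta)},$$
where $\tau\in\mathbb R$ and $\Delta$ ranges over the positive differences of points of $\mathcal X$. In words, one such vote is always worth at least $\kappa$ ordinary votes.

**Theorem 3.** *Let $m=2k+1$.*

*(a) Suppose $k\kappa\ge k+1$. For every $\gamma\in[1+1/k,\,\kappa]$, the estimator $\widetilde\pi_\gamma$ strictly uniformly dominates majority vote. Moreover, if $\mu_j$ is the probability that reviewer $j$ is emphatic, then*
$$\frac{\mathrm{err}(\widetilde\pi_\gamma)}{\mathrm{err}(\widehat\pi_{\rm maj})}\le 2\sqrt m\,e^{\ell/2}\exp\Big(-\tfrac12\big(1-e^{-(\gamma-1)\ell/2}\big)^2\sum_{j}\mu_j\Big).\tag{2}$$

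*(b) Suppose $k\kappa<k+1$. Then majority vote is strictly admissible.*

So if any estimator improves on majority vote without ever doing worse, the weighted vote improves on it everywhere. The weighted vote needs no knowledge of $F$ beyond a lower bound on $\kappa$. By (2), for fixed $\Delta$ and $\gamma$, it reduces the error by a factor exponential in $m$ whenever the average of the $\mu_j$ stays bounded away from zero.

The criterion separates the two standard models of pairwise comparison.

**Corollary 1.** *(a) (Thurstone.) Let $F=\Phi$. If $\mathcal X=[0,D]$, then $\kappa>1$, and the smallest odd $m$ for which majority vote is dominated is $(1+o(1))D^2/(2\log D)$ as $D\to\infty$. If $\mathcal X=\mathbb R$, majority vote is strictly admissible for every odd $m$.*

*(b) (Bradley–Terry–Luce.) For Gumbel noise, $F(x)=\exp(-e^{-x})$, majority vote is strictly admissible for every $\mathcal X$ and every odd $m$.*

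### 3.3 Full efficiency under a shared scale

Under Gaussian noise, an oracle that sees the perceptions would output $\operatorname{sgn}\sum_j(X_{1j}-X_{2j})$. Its error is $\Phi(-\Delta\sqrt{m/2})$, and no estimator that treats the items symmetrically does better. Experiments in [WS18, Section 4.3] show a tradeoff, with two reviewers, between robustness and accuracy under perfect calibration. In our setting the cost of dominating majority vote vanishes as $m$ grows.

**Theorem 4.** *Let $F=\Phi$ and $\mathcal X=[0,D]$. There is an estimator $\widetilde\pi_{\rm ad}$, depending only on $m$ and $D$, with the following properties.*

*(a) It strictly uniformly dominates majority vote whenever $k\kappa\ge k+1$.*

*(b) As $m\to\infty$,*
$$\sup\Big[\mathrm{err}(\widetilde\pi_{\rm ad})-\Phi\big(-\Delta\sqrt{m/2}\big)\Big]\to0,$$
*where the supremum is over all instances with $f_1=\dots=f_m$.*

Part (a) is an exact finite-sample guarantee over all calibrations. In part (b), the common calibration is unknown and arbitrary. If $\Delta\sqrt m\to h$, the error of majority vote tends to $\Phi(-h/\sqrt\pi)$, whereas ours tends to $\Phi(-h/\sqrt2)$. Rankings then need $\pi/2$ times as many reviewers for the same accuracy.

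## 4 Proofs

We deduce Theorems 1 and 2 from Theorem 3. The proof of Theorem 3 uses only Lemma 1 from the subsections before it.

### 4.1 Proof of Theorem 1

**Lemma 1.** *For every $F$ and $\Delta>0$, we have $\inf_\tau L(\Delta,\tau)<\frac32\ell(\Delta)$ and $\sup_\tau L(\Delta,\tau)>\ell(\Delta)$.*

The lemma gives $\kappa<3/2$. Hence $k\kappa<k+1$ for $k\le2$, and Theorem 3(b) applies. ∎

*Proof of Lemma 1.* We compare $p$ with the area under an ROC curve of constant odds ratio, a quantity familiar from diagnostic testing [Wal02]. Since $F(\epsilon)$ is uniform,
$$p=\int_0^1\frac{ue^{L_u}}{1-u+ue^{L_u}}\,du,\qquad L_u=L(\Delta,F^{-1}(u)).$$
The integrand increases with $L_u$. If $L_u$ is replaced by a constant $c>0$, the integral equals $e^c(e^c-1-c)/(e^c-1)^2$, whose log-odds are
$$G(c)=\log\frac{e^c-1-c}{e^{-c}-1+c}.$$

We claim that $2c/3<G(c)<c$. The upper bound rearranges to $\tanh(c/2)<c/2$. With $c=3a$, the lower bound rearranges to
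$$\sinh2a+\sinh a-3a\cosh a=\sum_{r\text{ odd}}(2^r+1-3r)\frac{a^r}{r!}>0.$$
This holds because the coefficients vanish for $r=1,3$ and are positive for $r\ge5$.

If $c=\inf_\tau L$ is positive, then $\ell\ge G(c)>2c/3$. If $c=\sup_\tau L$ is finite, then $\ell\le G(c)<c$. The remaining cases are immediate. ∎

### 4.2 Proof of Theorem 2

The Gaussian hazard rate $H=\Phi'/(1-\Phi)$ is convex on $\mathbb R$ [Sam53]. Hence $\lambda'(t)=H(t)+H(-t)$ is even and is nondecreasing on $[0,\infty)$. The integral of $\lambda'$ over an interval of length $\Delta$ is therefore smallest when the interval is centered. Since also $p=\Phi(\Delta/\sqrt2)$, we have
$$\inf_\tau L(\Delta,\tau)=2\lambda(\Delta/2),\qquad \ell(\Delta)=\lambda(\Delta/\sqrt2).\tag{3}$$

The function $\lambda$ is convex on $[0,\infty)$, with $\lambda(0)=0$ and $\lambda'(0)=4/\sqrt{2\pi}>1.59$. Also $\Phi(1/\sqrt2)<0.761$, so $\lambda(1/\sqrt2)<1.16$. For $0<\Delta\le1$, it follows that $2\lambda(\Delta/2)\ge1.59\Delta$ and $\ell\le1.16\Delta$. Thus $\kappa>4/3$, and Theorem 3(a) applies with $\gamma=4/3$ for every $k\ge3$. ∎

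### 4.3 Proof of Theorem 3

#### 4.3.1 Part (a)

By symmetry, assume $x_1>x_2$. We use two lemmas.

**Lemma 2.** *Let $g$ be bounded and nondecreasing, and let $d=g(X_{1j})-g(X_{2j})$. Then $\mathbb E d_+\ge e^{\kappa\ell}\,\mathbb E d_-$. Equivalently,*
$$\mathbb E\big[|d|\mid s_j=1\big]\ge e^{(\kappa-1)\ell}\,\mathbb E\big[|d|\mid s_j=-1\big].$$

*Proof.* Write $d_+=\int\mathbb 1\{g(X_{2j})\le u<g(X_{1j})\}\,du$, and similarly for $d_-$. Each set $\{g\le u\}$ is empty, the whole line, or a lower half-line whose endpoint has probability zero. Apply (1) for each $u$ and integrate. ∎

**Lemma 3.** *Let $S$ be a sum of $n$ independent signs with finite log-odds $\theta_1,\dots,\theta_n$, and let $u\ge1$ be a possible value of $S$. Then*
$$e^{u\min_j\theta_j}\le\frac{\mathbb P(S=u)}{\mathbb P(S=-u)}\le e^{u\max_j\theta_j}.$$

*Proof.* Choose a uniformly random nested pair $J\subset J'\subseteq\{1,\dots,n\}$ of sizes $(n-u)/2$ and $(n+u)/2$. There are equally many sets of the two sizes, so the ratio equals $\mathbb E\exp(\sum_{J'}\theta_j)\big/\mathbb E\exp(\sum_J\theta_j)$. The claim follows because $J'\setminus J$ has $u$ elements. (A related matching argument for the sign test appears in [Cai21].) ∎

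**Step 1: Dominance.** Let $a_j$ be the probability that reviewer $j$ is emphatic and correct, and $b_j$ the probability that the reviewer is emphatic and wrong. Since $0<|w(y_{1j})-w(y_{2j})|<1$ almost surely, we have $0<a_j<p$ and $0<b_j<1-p$. Lemma 2 with $g=w\circ f_j$ gives
$$\frac{a_j}{b_j}\ge e^{\gamma\ell}>e^\ell,\qquad\text{and hence}\qquad\frac{p-a_j}{1-p-b_j}<e^\ell.$$

Condition on the set of emphatic reviewers. The votes remain independent. Emphatic votes have log-odds at least $\gamma\ell$, and the others have log-odds less than $\ell$.

The two estimators differ exactly when $UV<0$ and $|U|<|V|\le\gamma|U|$. In that case ours follows $U$ and the majority follows $V$. The conditional reduction in error is therefore
$$\sum_{1\le u<v\le\gamma u}\Big[\mathbb P(U=u)\,\mathbb P(V=-v)-\mathbb P(U=-u)\,\mathbb P(V=v)\Big].$$
If $u$ or $v$ is not a possible value, the term is zero. Otherwise, by Lemma 3, the ratio of the two products strictly exceeds $e^{\gamma\ell u-\ell v}\ge1$, so the term is positive.

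With positive probability exactly $k$ reviewers are emphatic. The term $(u,v)=(k,k+1)$ is then present and positive. This proves strict uniform dominance.

**Step 2: The bound (2).** By Markov's inequality, $\mathrm{err}(\widetilde\pi_\gamma)\le\mathbb E e^{-\ell(\gamma U+V)/2}$. This expectation is a product over reviewers, with $j$th factor
$$B-a_j\big(e^{-\ell/2}-e^{-\gamma\ell/2}\big)+b_j\big(e^{\gamma\ell/2}-e^{\ell/2}\big)\le B-a_je^{-\ell/2}\big(1-e^{-(\gamma-1)\ell/2}\big)^2.$$
Here we used $b_j\le e^{-\gamma\ell}a_j$. Moreover $a_je^{-\ell/2}\ge\mu_j\,pe^{-\ell/2}=\mu_jB/2$. On the other hand,
$$\mathrm{err}(\widehat\pi_{\rm maj})\ge\mathbb P\Big(\sum_js_j=-1\Big)=\binom mk2^{-m}B^me^{-\ell/2}\ge\frac{B^me^{-\ell/2}}{2\sqrt m}.\tag{4}$$
Dividing the two bounds gives (2). ∎

#### 4.3.2 Part (b)

As in Blyth's method [Bly51], we use a sequence of priors. Our priors are on the calibrations, and under them the scores asymptotically reveal only the vote and the position of the perceptions relative to one threshold.

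Consider an estimator that is never worse than majority vote. Represent the scores by the votes $s$ and the ordered pairs $I_j=(\min_iy_{ij},\max_iy_{ij})$. Let $q(s,I)\in[0,1]$ be the probability that the estimator disagrees with $M(s)=\operatorname{sgn}\sum_js_j$.

By the assumption $k\kappa<k+1$, Lemma 1, and continuity of $L$ in $\tau$, we can fix $x_1>x_2$ and $t$ such that $L=L(\Delta,t-x_1)$ satisfies
$$\ell\le L\qquad\text{and}\qquad kL<(k+1)\ell.\tag{5}$$

**Step 1: Random calibrations.** Let $\nu$ be a distribution with a positive density on $\{(a,a'):a<a'\}$. Independently for each reviewer, draw $(A_j,A_j')\sim\nu$ and an independent $\zeta_j$ uniform on $[N,2N]$. For thresholds $t_j\in\{-\infty,t,+\infty\}$ to be chosen later, set
$$f_j(z)=\begin{cases}A_j+e^{-\zeta_j}z,&z\le t_j,\\ A_j'+e^{-\zeta_j}z,&z>t_j.\end{cases}$$
These functions are strictly increasing.

Say that reviewer $j$ has type $\omega_j=$ *low* if both perceptions are at most $t_j$, *high* if both exceed $t_j$, and *split* otherwise. Let $\nu^N_{\rm split}=\nu$. Let $\nu^N_{\rm low}$ and $\nu^N_{\rm high}$ be the laws of $(A_j,A_j+e^{-\zeta_j})$ and $(A'_j,A'_j+e^{-\zeta_j})$.

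Fix the two perceptions of reviewer $j$, and write them in increasing order as $z<z'$. We claim that the total variation distance between the law of $I_j$ and $\nu^N_{\omega_j}$ tends to zero as $N\to\infty$.

- For the split type, given $\zeta_j$, the law of $I_j$ is a translate of $\nu$ by a vector of length $O(e^{-N})$. Translation is continuous in $L^1$, so the claim follows.
- For the low type, describe $I_j$ by its left endpoint and the negative logarithm of its length, namely $(A_j+e^{-\zeta_j}z,\ \zeta_j-\log(z'-z))$. Replacing the first coordinate by $A_j$ costs $o(1)$, uniformly given $\zeta_j$. Replacing the second by $\zeta_j$ then costs at most $|\log(z'-z)|/N$.
- The high type is handled in the same way as the low type.

**Step 2: A finite system of inequalities.** Along a subsequence of $N$, the finitely many numbers $\int q(s,\cdot)\,d\bigotimes_j\nu^N_{\omega_j}$ converge to limits $\bar q(s,\omega)\ge0$. These limits do not depend on the thresholds $t_j$.

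Let $P(s,\omega)$ be the law of the votes and types under $(x_1,x_2)$. The excess error over majority vote is $\mathbb E[q\,M(s)]$. By Step 1 and dominated convergence, its average over the calibrations tends to $\sum_{s,\omega}\bar q(s,\omega)M(s)P(s,\omega)$.

Exchanging $x_1$ and $x_2$ reverses the correct answer and replaces $P(s,\omega)$ by $P(-s,\omega)$. Both excess errors are nonpositive. Adding them, for every choice of thresholds we get
$$\sum_{s,\omega}\bar q(s,\omega)\,M(s)\,\big[P(s,\omega)-P(-s,\omega)\big]\le0.\tag{6}$$

**Step 3: The limits vanish.** Suppose $\bar q$ is not identically zero. Among type vectors with $\bar q(\cdot,\omega)\not\equiv0$, choose $\omega^*$ with the fewest split entries. Set $t_j=t$, $+\infty$ or $-\infty$ according as $\omega_j^*$ is split, low or high.

Any other type vector of positive probability has fewer split entries than $\omega^*$, so it contributes nothing to (6). For $\omega^*$ itself, all vote vectors have positive probability, and
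$$\frac{P(s,\omega^*)}{P(-s,\omega^*)}=\exp\Big(\sum_j\theta_js_j\Big),$$
where $\theta_j=L$ at the split entries and $\theta_j=\ell$ elsewhere. By (5),
$$M(s)\sum_j\theta_js_j\ge(k+1)\ell-kL>0.$$
Every $\bar q(s,\omega^*)$ thus has a positive coefficient in (6), which is a contradiction. Hence $\bar q\equiv0$. Taking all types to be split gives $\int q(s,\cdot)\,d\nu^{\otimes m}=0$ for every $s$, so $q=0$ Lebesgue-almost everywhere.

**Step 4: Null sets.** A calibration can concentrate the scores on a Lebesgue-null set, so one more step is needed. Fix any calibrations $g_1,\dots,g_m$. Define a new estimator that applies $g_j$ to the scores of reviewer $j$ and then calls the given estimator. Compositions of calibrations are calibrations and leave the votes unchanged, so the new estimator is also never worse than majority vote. By Step 3, it equals majority vote almost everywhere. The perceptions have a joint density, so the original estimator equals majority vote almost surely under $g_1,\dots,g_m$. ∎

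### 4.4 Proof of Corollary 1

(a) By (3), $\kappa$ is the infimum of the continuous function $\varrho(\Delta)=2\lambda(\Delta/2)/\lambda(\Delta/\sqrt2)$, which tends to $\sqrt2$ as $\Delta\to0$.

We first show that $\varrho(\Delta)>1$. The threshold $t=(x_1+x_2)/2$ separates the perceptions when $|X_{1j}+X_{2j}-2t|<|X_{1j}-X_{2j}|$. The sum and difference of the perceptions are independent. Given $|X_{1j}-X_{2j}|=z$, separation is therefore independent of the vote, and its probability strictly increases in $z$. So does the probability $1/(1+e^{-\Delta z})$ of a correct vote. Separation and correctness thus have positive covariance, which says that $\varrho(\Delta)>1$. Hence $\kappa>1$ when $\mathcal X$ is bounded.

As $t\to\infty$, we have $\lambda(t)=t^2/2+\log t+O(1)$. Therefore $\varrho(\Delta)-1\sim4\log\Delta/\Delta^2$ as $\Delta\to\infty$. It follows that $\kappa=1$ for $\mathcal X=\mathbb R$, and that $\kappa-1\sim4\log D/D^2$ for $\mathcal X=[0,D]$. By Theorem 3, the critical number of reviewers is $2\lceil1/(\kappa-1)\rceil+1$.

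(b) Here $\ell=\Delta$. With $a=e^{-\tau}$, we have $e^{L}=(e^a-1)/(e^{ae^{-\Delta}}-1)$, which tends to $e^\Delta$ as $a\to0$. Hence $\kappa\le1$, and Theorem 3(b) applies for every $k$. ∎

### 4.5 Proof of Theorem 4

The estimator first learns a common scale from a few reviewers whose votes cancel. It then mixes two rules on the remaining reviewers. A *bold* rule tests whether they fit this scale and, if they do, imitates the oracle. A *cautious* rule earns a small gain on every instance, and this gain pays for the rare failures of the test.

Constants $c,C>0$ and the meaning of "large" depend only on $D$. By (3), $c\Delta\le\ell\le C\Delta$, and so $e^{-C\Delta^2}\le B\le e^{-c\Delta^2}$. Using Corollary 1(a), fix an integer $r$ with $r(\kappa-1)\ge2$.

#### 4.5.1 The two rules

Consider an odd number $n$ of reviewers whose calibrations take values in $(0,1)$, and denote their scores by $v_{ij}$. Let $b=\sqrt{(\log n)/6}$, and let $g$ be $\Phi^{-1}$ clipped to $[-b,b]$. Define
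$$R=\sum_js_j,\qquad d_j=g(v_{1j})-g(v_{2j}),\qquad W=\sum_jd_j.$$
The statistic $W$ is of the classical normal-scores type [CS58]. Our test evaluates the Cramér–von Mises kernel within each reviewer:
$$K(u,v)=\int_0^1(\mathbb 1\{u\le t\}-t)(\mathbb 1\{v\le t\}-t)\,dt,\qquad T=\Big\{\frac1n\sum_jK(v_{1j},v_{2j})\le n^{-1/3}\Big\}.$$
Direct integration gives $K(u,v)=\frac1{12}+\frac12\big[(u-\frac12)^2+(v-\frac12)^2-|u-v|\big]$. Hence, for large $n$,
$$\sum_j|v_{1j}-v_{2j}|\ge n/7\quad\text{on }T.\tag{7}$$

Both rules follow the majority except as described below.

- The *bold rule* overrules the majority on the event
$$O=T\cap\big\{|R|\le\sqrt n\log n,\ \ |W|\ge\sqrt n/\log n,\ \ RW<0\big\}.$$
- The *cautious rule* draws a uniformly random set $J$ of $r$ reviewers. If $|R|=1$ and all of $J$ is in the minority, it overrules the majority with probability $\prod_{j\in J}|v_{1j}-v_{2j}|$.

The *mixed rule* uses the cautious rule with probability $1/n$ and the bold rule otherwise.

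**Lemma 4.** *For large $n$, the mixed rule has strictly smaller error than majority vote for all item values and all calibrations into $(0,1)$.*

For the analysis, we use symmetry and absorb a shift into the calibrations, so that $x_1=\Delta/2$ and $x_2=-\Delta/2$. Let $\mathbb P_0$ be the law with the same calibrations and both values equal to zero. Put $Z=\sum_j(X_{1j}-X_{2j})$ and $h=\Delta\sqrt n$. Then
$$\frac{d\mathbb P}{d\mathbb P_0}=e^{\Delta Z/2-h^2/4},\qquad\text{and}\qquad \mathbb P(A)\le e^{h^2/4}\,\mathbb P_0(A)^{1/2}\tag{8}$$
for every event $A$, by the Cauchy–Schwarz inequality. The next lemma says that passing the test certifies that $W$ is close to the oracle's statistic.

**Lemma 5.** *Let $E=T\cap\{|W-Z|\ge\sqrt n/\log n\}$. For large $n$ and all calibrations into $(0,1)$, we have $\mathbb P_0(E)\le\exp(-n^{1/13})$.*

We prove the theorem from these lemmas, and then prove the lemmas.

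#### 4.5.2 The estimator and its guarantees

Let $N=\lceil\sqrt m\rceil$, and let $\sigma$ be the first index $j\ge N$ with $s_1+\dots+s_j=0$. If there is no such index up to $m^{3/4}$, output the majority. Otherwise define
$$\widehat F(y)=\frac{\Phi(y)+\#\{j\le N:y_{1j}\le y\}}{N+1},$$
and apply the mixed rule to the scores $v_{ij}=\widehat F(y_{ij})$ of the remaining $n=m-\sigma$ reviewers. Here $n$ is odd because $\sigma$ is even. This defines $\widetilde\pi_{\rm ad}$ for large $m$. For the finitely many smaller $m$, we use $\widetilde\pi_\kappa$.

**Part (a).** Small $m$ are covered by Theorem 3(a). For large $m$, the event $\sigma\le m^{3/4}$ has positive probability. On this event, condition on $\sigma$ and on the scores of the first $\sigma$ reviewers. Since $\sigma$ is a stopping time, the other reviewers form an instance with strictly increasing calibrations $\widehat F\circ f_j$ into $(0,1)$. Their majority equals the overall majority, because the removed votes cancel. Lemma 4 gives a strict conditional improvement. Off this event the two estimators coincide.

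**Part (b).** Suppose all calibrations equal $f$, and work first under $\mathbb P_0$ for all $m$ reviewers. Each of the following holds with probability tending to one, uniformly in $f$.

1. We have $\sigma\le m^{3/4}$. Indeed, the votes form a simple random walk whose position at time $N$ is of order $m^{1/4}$, so its time to reach zero is of order $m^{1/2}$ in probability.
2. The function $\psi=\widehat F\circ f\circ\Phi^{-1}$ satisfies $\sup_u|\psi(u)-u|\le m^{-1/5}$. Indeed, $\psi$ is within $1/N$ of the empirical distribution function of $N$ independent uniform variables.
3. The event $T$ occurs. Given the first $\sigma$ reviewers and item 2, each $K(v_{1j},v_{2j})$ has mean at most $m^{-2/5}=o(n^{-1/3})$, and Hoeffding's inequality applies.
4. We have $|W-Z|<\sqrt n/\log n$, by item 3 and Lemma 5.
5. We have $|R|\le\sqrt n\log n$ and $|Z|\ge2\sqrt n/\log n$, and the bold rule is selected.
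6. We have $|\sum_{j\le\sigma}(X_{1j}-X_{2j})|<\sqrt n/\log n$, by item 1 and Kolmogorov's maximal inequality.

When all of these hold, the output is $\operatorname{sgn}W=\operatorname{sgn}Z$, which is the output of the oracle on all $m$ reviewers. By (8) for $m$ reviewers, the probability of disagreeing with the oracle also tends to zero under $\mathbb P$, uniformly over $\Delta\sqrt m\le h_0$ for each fixed $h_0$.

For $\Delta\sqrt m>h_0$, part (a) gives $\mathrm{err}(\widetilde\pi_{\rm ad})\le\mathrm{err}(\widehat\pi_{\rm maj})\le B^m\le e^{-ch_0^2}$, and the oracle's error is at most $\Phi(-h_0/\sqrt2)$. Letting $h_0\to\infty$ completes the proof. ∎

#### 4.5.3 Proof of Lemma 4

Let $\alpha_j$ and $\beta_j$ be the conditional means of $|v_{1j}-v_{2j}|$ given $s_j=1$ and $s_j=-1$. Lemma 2 gives $\alpha_j\ge e^{(\kappa-1)\ell}\beta_j$. Let $\alpha>0$ be the $r$th largest of the $\alpha_j$. Both $\alpha$ and $\Delta$ may be arbitrarily small, so we track them in every bound.

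**Step 1: The gain of the cautious rule.** Given $R=1$ or $R=-1$, a fixed set of $r$ reviewers lies in the minority with probability $\binom{(n-1)/2}{r}/\binom nr$, which is at least $c$ for large $n$. Also $\mathbb P(R=1)=e^\ell\,\mathbb P(R=-1)$ and $\prod_J\beta_j\le e^{-2\ell}\prod_J\alpha_j$. The reduction in error is therefore at least
$$c\,\mathbb P(R=-1)\,(1-e^{-\ell})\,\mathbb E_J\prod_{j\in J}\alpha_j\ \ge\ c\,n^{-r-1}\,\Delta B^n\alpha^r.\tag{9}$$
For the last step we used (4) and kept only the set $J$ with the $r$ largest $\alpha_j$.

The excess error of the bold rule over majority vote is $\Gamma=\mathbb E[\mathbb 1_O\operatorname{sgn}R]$. By (9), it suffices to show that, for large $n$,
$$\Gamma\le\exp(-n^{1/30})\,\Delta B^n\alpha^r.\tag{10}$$

**Step 2: Flat calibrations rarely pass the test.** Let $\mathbb Q$ be the law under which the votes are independent fair signs, while the scores given the votes have the same law as under $\mathbb P$. Then $d\mathbb P/d\mathbb Q=B^ne^{\ell R/2}$.

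Under either law, the variables $|v_{1j}-v_{2j}|\in[0,1]$ are independent with means at most $\alpha_j$. Remove the $r-1$ reviewers with the largest $\alpha_j$. The remaining sum has mean at most $n\alpha$, and by (7) it is at least $n/8$ on $T$. If $22\alpha<1$, the multiplicative Chernoff bound shows that this has probability at most $(8e\alpha)^{n/8}\le(22\alpha)^{n/8}$. Hence, for large $n$ and every value of $\alpha$,
$$\max\{\mathbb P(T),\mathbb Q(T)\}\le(22\alpha)^{4r}.\tag{11}$$

**Step 3: The case $h\le n^{1/30}$.** Exchanging the two items preserves $\mathbb P_0$, $O$ and $E$, and reverses the signs of $R$, $W$ and $Z$. By (8),
$$\Gamma=e^{-h^2/4}\,\mathbb E_0\big[\mathbb 1_O\operatorname{sgn}(R)\sinh(\Delta Z/2)\big].$$
Where the integrand is positive, $W$ and $Z$ have opposite signs, and so $E$ occurs. Using $|\sinh u|\le|u|\cosh u$ and the same symmetry,
$$\Gamma\le\frac\Delta2\,\mathbb E\big[|Z|\mathbb 1_E\big]\le C\Delta n\,\mathbb P(E)^{1/2}\le C\Delta n\,\mathbb P(T)^{1/4}\,\mathbb P(E)^{1/4}.$$
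Now apply (11), (8), Lemma 5, and the bound $1\le B^ne^{Ch^2}$. We obtain
$$\Gamma\le Cn\exp\big(Ch^2-n^{1/13}/8\big)\,\Delta B^n\alpha^r.$$
Since $h^2\le n^{1/15}$, this proves (10).

**Step 4: The case $h>n^{1/30}$.** On $O\cap\{R>0\}$ we have $W<0$ and $R\le\sqrt n\log n$. Therefore
$$\Gamma\le B^ne^{Ch\log n}\,\mathbb Q(T\cap\{W<0\}).\tag{12}$$
By Lemma 2,
$$\mathbb E_{\mathbb Q}\,d_j\ge\tanh\big((\kappa-1)\ell/2\big)\,\mathbb E_{\mathbb Q}|d_j|\ge c\Delta\,\mathbb E_{\mathbb Q}|d_j|.$$
The slope of $\Phi^{-1}$ is at least one, so $|d_j|\ge|v_{1j}-v_{2j}|-2\Phi(-b)$. By (7), $\sum_j|d_j|\ge n/8$ on $T$ for large $n$. We apply Hoeffding's inequality, with $|d_j|\le2b$, in two cases.

- If $\mathbb E_{\mathbb Q}\sum_j|d_j|\le n/16$, then $\mathbb Q(T)\le e^{-cn/\log n}$.
- Otherwise $\mathbb E_{\mathbb Q}W\ge c\Delta n$, and $\mathbb Q(W<0)\le e^{-ch^2/\log n}$.

Since $h^2\le D^2n$, in both cases $\mathbb Q(T\cap\{W<0\})\le e^{-ch^2/\log n}$. Take the geometric mean of this bound and (11), with weights $3/4$ and $1/4$, and substitute it into (12):
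$$\Gamma\le C\exp\big(Ch\log n-ch^2/\log n\big)\,B^n\alpha^r.$$
Since $h>n^{1/30}$ and $\Delta\ge n^{-1/2}$, this proves (10). ∎

#### 4.5.4 Proof of Lemma 5

Under $\mathbb P_0$, the variables $U_{ij}=\Phi(X_{ij})$ are i.i.d. uniform, and $v_{ij}=\psi_j(U_{ij})$ for increasing functions $\psi_j$. Let $G_j$ be the distribution function of $v_{ij}$, and put
$$\delta_j=\int_0^1|\psi_j(u)-u|\,du=\int_0^1|G_j(t)-t|\,dt.$$
The integrals agree because each is the area of the symmetric difference of $\{(u,t):\psi_j(u)\le t\}$ and $\{(u,t):u\le t\}$. A reviewer's two scores are independent, so
$$\mathbb E_0K(v_{1j},v_{2j})=\int_0^1(G_j(t)-t)^2\,dt\ge\delta_j^2.$$
If $\frac1n\sum_j\delta_j^2>2n^{-1/3}$, Hoeffding's inequality gives $\mathbb P_0(T)\le\exp(-n^{1/3}/2)$, and we are done.

We may therefore assume $\frac1n\sum_j\delta_j\le\sqrt2\,n^{-1/6}$. Let $\xi_{ij}=g(v_{ij})-X_{ij}$, so that $W-Z=\sum_j(\xi_{1j}-\xi_{2j})$. The function $g$ is bounded by $b$ and has Lipschitz constant $\sqrt{2\pi}\,e^{b^2/2}=\sqrt{2\pi}\,n^{1/12}$. Also
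$$\mathbb E_0\big(g(U_{ij})-X_{ij}\big)^2=\mathbb E_0(|X_{ij}|-b)_+^2\le e^{-b^2/2}=n^{-1/12}.$$
It follows that
$$\sum_j\mathbb E_0\xi_{ij}^2\le C\sum_j\big(b\,n^{1/12}\delta_j+n^{-1/12}\big)\le Cn^{11/12}\sqrt{\log n}.$$

Replace each $\xi_{ij}$ by $\xi_{ij}\mathbb 1\{|X_{ij}|\le n^{1/4}\}$. This changes the sum with probability at most $4ne^{-\sqrt n/2}$. The truncated differences are independent, have mean zero by symmetry, and are bounded by $4n^{1/4}$. By Bernstein's inequality, their sum has absolute value at least $\sqrt n/\log n$ with probability at most $2\exp\big(-cn^{1/12}/(\log n)^{5/2}\big)$. For large $n$, the two probabilities add up to at most $\exp(-n^{1/13})$. ∎

## 5 Discussion

Arbitrarily miscalibrated scores can justify rejecting the answer that the rankings strictly favor. Whether they can is decided by comparing $k$ emphatic votes with $k+1$ ordinary ones. No noise distribution guarantees that an emphatic vote is worth $3/2$ ordinary votes, which is why the effect cannot begin before seven reviewers.

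Several questions remain. First, the gain of the weighted vote tends to zero as the calibrations flatten, and the constants in Theorem 4 are large. Good estimators for panels of moderate size are still needed. Second, we have not determined whether our estimators are themselves admissible. Third, the critical number of reviewers is unknown when each reviewer rates three or more items. Finally, our reviewers differ only in their scales, and it would be useful to allow unknown differences in competence as well.

## Appendix A: Unknown noise added after calibration

Suppose that $y_{ij}=f_j(x_i)+\epsilon_{ij}$ and that the adversary also chooses the distribution of the i.i.d. noise, with atoms allowed. We show that any estimator that ever overrules a majority is worse than majority vote on some instance.

Let $y^*$ be a set of scores with $y^*_{1j}\ne y^*_{2j}$ for all $j$. Suppose the majority favors item 1 at $y^*$, but the estimator outputs $2\succ1$ there with positive probability. Take $x_1>x_2$, and choose calibrations with
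$$f_j(x_2)=y^*_{2j},\qquad f_j(x_1)=y^*_{2j}+|y^*_{1j}-y^*_{2j}|.$$
Let the noise be zero with probability $1-\eta$, and otherwise uniform on the finite set $\{2(y^*_{1j}-y^*_{2j}):j\le m\}$.

Producing $y^*$ requires one nonzero noise term for each of the at most $k$ dissenters. The estimator's error is therefore $\Omega(\eta^k)$ as $\eta\to0$. Majority vote can err only if at least $k+1$ reviewers receive nonzero noise, which has probability $O(\eta^{k+1})$. For small $\eta$, majority vote is strictly better. ∎
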